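\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{The Worst-Case Gap to Mutual Information in Variable-Length Secret Key Agreement via Random Stopping Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two parties hold random variables with finite mutual information $I$. By interactive public discussion, they try to agree on a randomly-stopped sequence of secret fair bits, whose length is counted only when they succeed. Zhou and Li achieved an average length of $I-2\log(I+1)-\log\lceil1/\epsilon\rceil-9.04$ with error probability $\epsilon$, and asked whether the logarithmic gap can be removed. We achieve $I-\log(I+1/\epsilon)-3$ for every such source and every $\epsilon\in(0,1]$. We also construct sources with arbitrarily large $I$ on which no scheme exceeds $I-\log(I+1/\epsilon)+5$, provided that $\log(1/\epsilon)\le I/(36\log I)$. This determines the worst-case gap to within $8$ bits in that range. In particular, a gap of $\log I-O(1)$ is unavoidable in the worst case, even if the error probability is unconstrained.
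\end{abstract}

\section{Introduction}

Secret key agreement asks how many secret bits Alice and Bob can distill from correlated observations $X$ and $Y$ when an eavesdropper hears everything they say. For long i.i.d.\ observations, the optimal rate is the mutual information~\cite{maurer,ac}. For a single observation and a key of fixed length, the known bounds involve the tail of the information density rather than its mean~\cite{htw,tw}.

Li and Anantharam~\cite{la} showed that the mutual information $I=I(X;Y)$ governs the one-shot problem as well, up to logarithmic terms, if the key length may vary. Zhou and Li~\cite{zl} then introduced keys that are randomly-stopped sequences of fair bits, with length counted only on agreement. Their main theorem~\cite[Theorem 8]{zl} achieves the average length
\begin{equation}
I-2\log(I+1)-\log\lceil1/\epsilon\rceil-9.04 \label{eq:old}
\end{equation}
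with error probability at most $\epsilon$. To our knowledge, this is the best published bound in their setting. Their converse is $I+\log3+1$, and they left open whether a logarithmic gap is needed.

In this paper, we answer this question and find the size of the gap. For every source with $I<\infty$ and every $\epsilon\in(0,1]$, we achieve the average length
\begin{equation}
I-\log(I+1/\epsilon)-3 \label{eq:new}
\end{equation}
(Theorem~\ref{thm:main}). The coefficient of $\log I$ drops from $2$ to $1$. Moreover, the penalties for large $I$ and for small $\epsilon$ no longer add up, since only the larger of the two is paid. The bound~\eqref{eq:new} always exceeds~\eqref{eq:old} by at least $\log(I+1)+6$ bits, and for $\epsilon=1/I$ the leading term of the gap falls from $3\log I$ to $\log I$. In our scheme, Alice's key is exactly uniform and secret in the randomly-stopped sense, so the only possible error is that Bob's key differs from hers.

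We then show that no bound in terms of $I$ and $\epsilon$ can do much better. For every integer $N\ge6144$, there is a source with $N-2\le I\le N$ on which every scheme, with any number of rounds, has average length at most
\[
I-\log(I+1/\epsilon)+5
\qquad\text{whenever}\qquad 0\le\log(1/\epsilon)\le\frac{I}{36\log I}
\]
(Corollary~\ref{cor:worst}). The case $\epsilon=1$, in which there is no error constraint, answers the question of~\cite{zl} in the negative. The two results also determine the worst-case gap for the coinciding entropy of~\cite{la}, which is $\log(I+1)+O(1)$.

An informal example shows where the gap comes from. Suppose that Alice and Bob share $n$ bits, and also hold a further block that is common with probability $1/2$ and independent otherwise. They can test the block by comparing $c$ hash bits. If the block is common, the test costs $c$ bits of key. If it is not, the test passes with probability $2^{-c}$, and then the whole key is lost, including the $n$ safe bits. The total loss $(c+n2^{-c})/2$ is smallest for $c\approx\log n$. Our converse uses several such blocks, so that a test is almost always needed, and it shows that no interactive scheme avoids the tradeoff.

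The achievability proof must avoid a different loss. If Alice reveals information gradually until Bob says ``stop'', then the stopping time may itself reveal information about $X$. We give each possible value of $X$ its own disclosure schedule. The schedules are chosen so that the round in which Bob recognizes the true value is \emph{independent of $X$}.

\subsection*{Other Previous Works}

The closest scheme is that of~\cite[Lemma 2]{la}, where Alice hides $X$ in a public list of decoys and halves the list until Bob is confident. We take from it the shrinking list, the stop feedback, and the device of making the success event independent of the observations by an auxiliary coin. The value-dependent schedule is new. It is built from a sorted form of the functional representation lemma~\cite{ek}. To turn the shared value into a key, we use the dyadic decomposition of~\cite{zl}.

Incremental hashing with feedback is standard in interactive source coding and key agreement~\cite{br,koz,tvw,htw}, and our false alarm bound resembles the one for stop-feedback channel codes~\cite{ppv}. Our converse combines the rectangle property of protocols with the Hellinger affinity, as is common in information complexity~\cite{bjks}. Like the converse in~\cite{tw}, it compares the protocol's behavior under different source distributions. A tight worst-case gap of $\log I+O(1)$ is also known for the different problem of one-shot channel simulation~\cite{le,li26}.

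\subsection*{Notations}

All logarithms and entropies use base $2$. The set of finite bit strings is $\{0,1\}^*$. A string $k$ has length $|k|$, and $k^j$ denotes its first $j$ bits. For an event $E$, we write $\ind_E$ for its indicator, and $H(X|W,E)$ for the conditional entropy of $X$ given $W$ under $\PP(\cdot\,|E)$. The information density of a discrete source is $\iota(x;y)=\log(p_{X|Y}(x|y)/p_X(x))$, and $I$ always stands for $I(X;Y)$.

\section{Randomly-Stopped Secret Key}

We recall the setting of~\cite{zl}. A random string $K\in\{0,1\}^*$ is a \emph{randomly-stopped bit sequence} if, for every $j\ge1$, its $j$-th bit is uniform given $|K|\ge j$ and any possible value of $K^{j-1}$. The probability of starting with a given prefix is at least halved by each further bit of the prefix, so
\begin{equation}
\PP(K=k)\le2^{-|k|}\qquad\text{for all }k. \label{eq:point}
\end{equation}

Alice holds $X$, Bob holds $Y$, and each has independent local randomness. They take turns sending discrete public messages, and the discussion ends after finitely many messages with probability one. We write $W$ for the whole transcript. Each party then computes a string, $K_A$ or $K_B$, from its own observation, its local randomness and $W$. The scheme \emph{achieves the error-length pair} $(\epsilon,\ell)$ if there is an ideal key $K$, jointly distributed with all these variables, such that $K$ is a randomly-stopped bit sequence given $W=w$ for every possible $w$, and the event $G=\{K_A=K_B=K\}$ satisfies
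\[
\PP(G)\ge1-\epsilon,\qquad \EE\big[|K|\,\ind_G\big]\ge\ell .
\]
Let $\ell^*_\epsilon(X;Y)$ be the supremum of such $\ell$.

We will also consider the \emph{maximal coinciding entropy} $\kappa(X;Y)$ of~\cite{la}. It is the supremum of
\[
\PP(M_A=M_B)\,H(M_A|W,M_A=M_B)
\]
over all discussions and all discrete functions $M_A$ of $(X,W)$ and $M_B$ of $(Y,W)$.

A distribution is \emph{dyadic} if its nonzero probabilities are powers of two. We use two results from~\cite{zl}.
\begin{itemize}
\item If $\mathcal C$ is a prefix-free codebook with $\sum_{k\in\mathcal C}2^{-|k|}=1$, then $p(k)=2^{-|k|}$, $k\in\mathcal C$, is the distribution of a randomly-stopped bit sequence~\cite[Proposition 1]{zl}.
\item Every discrete $M$ can be coupled with a variable $J$ such that $\PP(J=j)=2^{-j}$ and $p_{M|J=j}$ is dyadic for all $j\ge1$~\cite[Lemma 5]{zl}.
\end{itemize}
The next lemma is a variant of~\cite[Theorem 6]{zl} that allows the parties to disagree.

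\smallskip
\begin{lem}\label{lem:extract}
Suppose that after a discussion $W$, Alice and Bob hold discrete variables $M_A$ and $M_B$, and let $E\subseteq\{M_A=M_B\}$ be an event of positive probability. With one more message from Alice, they achieve the pair
\[
\big(1-\PP(E),\ \PP(E)H(M_A|W,E)-2\big)
\]
with $K=K_A$. Moreover, $K_A=K_B$ whenever $M_A=M_B$.
\end{lem}
\begin{IEEEproof}
Given $W=w$, Alice generates $J$ from $M_A$ using the dyadic decomposition of $p_{M_A|W=w}$, and announces it. By Kraft's inequality, there is a prefix-free code $f_{w,j}$ on the support of $p_{M_A|W=w,J=j}$ with lengths $-\log p_{M_A|W,J}(\cdot\,|w,j)$. Let $K=K_A=f_{W,J}(M_A)$. Let $K_B=f_{W,J}(M_B)$ if this is defined, and let $K_B$ be empty otherwise. Then $K$ is a randomly-stopped bit sequence given $(W,J)$, and $E\subseteq G$.

Since $p_{M_A|W}(m|w)\ge2^{-j}p_{M_A|W,J}(m|w,j)$, we have $|K|\ge-\log p_{M_A|W}(M_A|W)-J$. Hence
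\begin{align*}
\EE[|K|\ind_G]&\ge\PP(E)\,\EE\big[-\log p_{M_A|W}(M_A|W)\,\big|\,E\big]-\EE[J]\\
&\ge\PP(E)H(M_A|W,E)-2,
\end{align*}
because cross entropy is at least entropy.
\end{IEEEproof}
\smallskip

The next sections treat finite sources, then general sources, and finally the layered sources that give the converse.

\section{Finite Randomness Model}

In this section, $\mathcal X$ and $\mathcal Y$ are finite and all marginal probabilities are positive. Our aim is to let Bob learn $X$ while keeping the eavesdropper's uncertainty about $X$ close to $I$. We first construct the schedules.

\smallskip
\begin{lem}\label{lem:schedule}
There are an integer $r\le|\mathcal X||\mathcal Y|$, numbers $1\ge c_1(x)\ge\dots\ge c_r(x)>0$ for each $x\in\mathcal X$, and a variable $U\in\{1,\dots,r\}$ jointly distributed with $(X,Y)$, such that $U$ is independent of $X$ and
\[
c_U(X)=p_{X|Y}(X|Y)\quad\text{almost surely.}
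\]
\end{lem}
\begin{IEEEproof}
For each $x$, list the values $y$ with $p_{Y|X}(y|x)>0$ in nonincreasing order of $p_{X|Y}(x|y)$. In this order, assign to them consecutive subintervals of $(0,1]$ with lengths $p_{Y|X}(y|x)$. The common refinement of these $|\mathcal X|$ partitions has $r\le|\mathcal X||\mathcal Y|$ intervals, which we number from left to right. Let $g(x,u)$ be the value $y$ whose interval in the partition for $x$ contains the $u$-th interval of the refinement.

Take $U$ independent of $X$, with $p_U(u)$ equal to the length of the $u$-th interval. Then $(X,g(X,U))\sim p_{X,Y}$, so we may set $Y=g(X,U)$. The numbers $c_u(x)=p_{X|Y}(x|g(x,u))$ have the required properties.
\end{IEEEproof}
\smallskip

Fix $\delta\in(0,1)$. The \emph{scheduled list scheme} is as follows.
\begin{enumerate}
\item Alice privately draws independent $V_x\sim\mathrm{Unif}(0,1]$ for $x\in\mathcal X$, and forms the nested sets of decoys
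\[
D_u=\{x:\ V_x\le\delta c_u(x)\},\qquad u=1,\dots,r.
\]
\item For each $x$ with $p_{X|Y}(x|Y)>0$, Bob privately and independently draws an alarm time $U_x\sim p_{U|X,Y}(\cdot\,|x,Y)$. For all other $x$, he sets $U_x=\infty$.
\item In round $u=1,2,\dots$, Alice announces the unordered set $L_u=D_u\cup\{X\}$. Bob replies ``stop'' if $U_x=u$ for some $x\in L_u$, and ``continue'' otherwise.
\item When Bob stops in round $u$, he takes $\hat X$ to be the first $x\in L_u$, in a fixed order, with $c_u(x)=p_{X|Y}(x|Y)$.
\end{enumerate}
By Lemma~\ref{lem:schedule}, $U_x=u$ implies $c_u(x)=p_{X|Y}(x|Y)$, so $\hat X$ is well defined. It is a function of $(Y,W)$. The scheme stops by round $U_X\le r$, since $X$ is in every list.

\smallskip
\begin{thm}\label{thm:finite}
For a finite source and $\delta\in(0,1)$, the scheduled list scheme admits an event $E\subseteq\{\hat X=X\}$ such that $\PP(E|X,Y)=1-\delta$ almost surely, and
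\[
H(X|W,E)\ge I+\log\delta+\log(1-\delta).
\]
\end{thm}
\begin{IEEEproof}
We first bound the error probability. Define the false alarm event
\[
F=\big\{V_x\le\delta\,p_{X|Y}(x|Y)\text{ for some }x\ne X\big\}.
\]
By the union bound, $\PP(F|X,Y)\le\delta\sum_xp_{X|Y}(x|Y)=\delta$. Outside $F$, no $x\ne X$ belongs to $L_u$ in a round $u$ with $c_u(x)=p_{X|Y}(x|Y)$. Thus, outside $F$, Bob stops exactly in round $U_X$ and outputs $\hat X=X$. Let $Q\sim\mathrm{Unif}[0,1]$ be an independent variable used only in the analysis, and let
\[
E=F^c\cap\big\{Q\le(1-\delta)/\PP(F^c|X,Y)\big\}.
\]
Then $\PP(E|X,Y)=1-\delta$.

We next study the transcript that would arise without false alarms. We identify a transcript with its sequence of lists, since the length of the sequence determines Bob's replies. Let $\tilde W=(L_1,\dots,L_{U_X})$, so that $W=\tilde W$ on $E$. For $w=(l_1,\dots,l_u)$, define
\[
R(w)=p_U(u)\,\PP(D_i=l_i\text{ for all }i\le u).
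\]
This is a probability mass function on sequences of lists.

The triple $(X,Y,U_X)$ has the distribution of $(X,Y,U)$ in Lemma~\ref{lem:schedule}. Hence $X$, $U_X$ and $(V_x)_{x\in\mathcal X}$ are mutually independent, and
\[
p_{X,\tilde W}(x,w)=p_X(x)\,p_U(u)\,\PP(D_i\cup\{x\}=l_i\text{ for all }i\le u).
\]
Suppose that this is positive, so that $x$ lies in every $l_i$. As $c_i(x)$ is nonincreasing in $i$,
\[
\{D_i=l_i\text{ for all }i\le u\}=\{V_x\le\delta c_u(x)\}\cap\{D_i\cup\{x\}=l_i\text{ for all }i\le u\}.
\]
The last event does not involve $V_x$, so the two events on the right are independent. It follows that $R(w)/p_{X,\tilde W}(x,w)=\delta c_u(x)/p_X(x)$. Since $c_{U_X}(X)=p_{X|Y}(X|Y)$, we obtain
\begin{equation}
\log\frac{R(\tilde W)}{p_{X,\tilde W}(X,\tilde W)}=\iota(X;Y)+\log\delta\quad\text{almost surely.} \label{eq:identity}
\end{equation}

Finally, $p_{X,W|E}(x,w)\le p_{X,\tilde W}(x,w)/(1-\delta)$, because $W=\tilde W$ on $E$. Therefore
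\begin{align*}
H(X|W,E)&=\EE\left[\log\frac{p_{W|E}(W)}{p_{X,W|E}(X,W)}\,\middle|\,E\right]\\
&\ge\EE\left[\log\frac{p_{W|E}(W)}{R(W)}\,\middle|\,E\right]
+\EE\left[\log\frac{R(\tilde W)}{p_{X,\tilde W}(X,\tilde W)}\,\middle|\,E\right]+\log(1-\delta).
\end{align*}
The first term is a relative entropy, and so it is nonnegative. The second equals $I+\log\delta$, by~\eqref{eq:identity} and the independence of $E$ from $(X,Y)$.
\end{IEEEproof}
\smallskip

The scheme uses at most $|\mathcal X||\mathcal Y|$ rounds, and Bob sends one bit in each. The posterior needed in Lemma~\ref{lem:extract} is explicit. For $w=(l_1,\dots,l_u)$,
\[
p_{X|W}(x|w)\ \propto\ \frac{\ind_{\{x\in l_u\}}}{c_u(x)}\sum_yp_{X,Y}(x,y)\,s(w|y),
\]
where $s(w|y)$ is the probability that Bob, holding $y$ and shown these lists, first stops in round $u$. His alarm times are independent given $y$, so $s(w|y)$ is a difference of two products over $\mathcal X$. The posterior can thus be computed with a number of arithmetic operations polynomial in $|\mathcal X||\mathcal Y|$.

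\section{Correlated Randomness Model}

We now allow arbitrary alphabets. Recall that $I(X;Y)$ is the supremum of $I(X';Y')$ over all finite quantizations $X'$ of $X$ and $Y'$ of $Y$~\cite{gray}. The parties quantize their observations, run the scheduled list scheme, and apply Lemma~\ref{lem:extract}.

\smallskip
\begin{thm}\label{thm:main}
Let $I=I(X;Y)<\infty$ and $\epsilon\in(0,1]$. There is a scheme achieving the error-length pair
\[
\big(\epsilon,\ I-\log(I+1/\epsilon)-3\big),
\]
in which $K=K_A$ and $\PP(K_A\ne K_B|X,Y)\le\epsilon$ almost surely. Furthermore,
\[
\kappa(X;Y)\ge I-\log(I+1)-1 .
\]
\end{thm}
\begin{IEEEproof}
If $I<1$, both lower bounds are negative and empty keys suffice. Assume $I\ge1$, and let $\gamma=I+1/\epsilon\ge2$ and $\delta=1/\gamma\le\epsilon$. Choose finite quantizations with $I(X';Y')\ge I-\delta/2$, and apply Theorem~\ref{thm:finite} to $(X',Y')$. We have $\delta I\le1-\delta$ and $(1-\delta)\log(1-\delta)\ge-\delta\log e$. Hence
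\begin{align}
\PP(E)H(X'|W,E)&\ge(1-\delta)\big(I-\log\gamma+\log(1-\delta)\big)-\delta/2\nonumber\\
&\ge I-\log\gamma-1+\delta\big(1+\log\gamma-\log e-1/2\big)\nonumber\\
&\ge I-\log\gamma-1, \label{eq:coin}
\end{align}
where the last step uses $\log\gamma\ge1$ and $\log e<3/2$.

Lemma~\ref{lem:extract}, with $M_A=X'$ and $M_B=\hat X$, now gives the stated pair with $K=K_A$. The scheme depends on $(X,Y)$ only through $(X',Y')$, so $\PP(K_A\ne K_B|X,Y)\le\PP(E^c|X',Y')=\delta$.

For the last claim, take $\epsilon=1$. Since $E\subseteq\{\hat X=X'\}$ and conditioning on $\ind_E$ does not increase entropy,
\[
\PP(\hat X=X')H(X'|W,\hat X=X')\ge\PP(E)H(X'|W,E),
\]
and~\eqref{eq:coin} applies.
\end{IEEEproof}
\smallskip

For example, when $I=500$ and $\epsilon=1/500$, the theorem guarantees $487$ bits, while~\eqref{eq:old} guarantees $464$. The bound on $\kappa$ improves the bound $I-2\log(I+1)-7.034$ of~\cite[Lemma 2]{la}.

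\section{Layered Randomness Model}

We turn to the converse. For positive integers $d$ and $n$, let $\Delta=2^d$, and let $n_t=n+t\Delta$ for $t=0,\dots,d$. Let $T\in\{0,\dots,d\}$ have the distribution
\[
\pi_0=2^{-d},\qquad \pi_t=2^{t-1-d}\quad(1\le t\le d).
\]
In the \emph{layered source} with parameters $(d,n)$, the string $X$ is uniform on $\{0,1\}^{n_d}$ and independent of $T$. The string $Y\in\{0,1\}^{n_d}$ copies the first $n_T$ bits of $X$, and its remaining bits are fresh fair bits. Neither party observes the level $T$.

The weights were chosen so that
\begin{equation}
\pi_t=\sum_{s<t}\pi_s\qquad\text{for }t\ge1. \label{eq:weights}
\end{equation}
Direct summation gives $H(T)=2-2^{1-d}$ and $\EE[T]=d-1+2^{-d}$. Put $\bar n=\EE[n_T]=n+(d-1)\Delta+1$. Since $I(X;Y,T)=I(X;Y|T)=\bar n$ and $I(X;T|Y)\le H(T)$, we have
\begin{equation}
\bar n-2\le I\le\bar n. \label{eq:mi}
\end{equation}

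Fix any scheme for this source, together with its ideal key $K$. We place $T$ on the same probability space by drawing it from $p_{T|X,Y}$, conditionally independently of all other variables given $(X,Y)$. Write $\PP_t=\PP(\cdot\,|T=t)$. We measure the excess length of the key by
\[
\Gamma=\sqrt{\pi_T}\;2^{(|K|-n_T)/2}.
\]
For a string $k$, let $\tau(k)$ be the level $t$ for which $n_t$ is nearest to $|k|$, with ties resolved downward. The second part of the next lemma is the main step. It says that a scheme which often produces long keys of the right level must also often overestimate the level.

\smallskip
\begin{lem}\label{lem:affinity}
Every scheme for the layered source satisfies
\begin{align}
\EE[\Gamma\ind_G]&\le1, \label{eq:aff1}\\
\EE\big[\Gamma\ind_{G\cap\{\tau(K)=T\ge1\}}\big]&\le\sqrt{\PP(\tau(K_A)>T)}. \label{eq:aff2}
\end{align}
\end{lem}
\begin{IEEEproof}
Let $a_{w,k}(x)$ be the probability that Alice, holding $x$ and receiving Bob's messages in $w$, sends her own messages in $w$ and outputs $k$. Define $b_{w,k}(y)$ in the same way for Bob. The local random variables are independent, so
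\[
\PP(W=w,K_A=k,K_B=k'\,|\,X=x,Y=y,T=t)=a_{w,k}(x)\,b_{w,k'}(y).
\]
For $z\in\{0,1\}^{n_t}$, let $a^t_{w,k}(z)$ and $b^t_{w,k}(z)$ be the averages of these functions over all strings with prefix $z$. Under $\PP_t$, the strings $X$ and $Y$ are independent given their common prefix of length $n_t$. Thus
\begin{equation}
\PP_t(W=w,K_A=k,K_B=k')=2^{-n_t}\sum_za^t_{w,k}(z)\,b^t_{w,k'}(z). \label{eq:rect}
\end{equation}
Define the affinity
\[
\rho_t(w,k)=2^{-n_t}\sum_z\sqrt{a^t_{w,k}(z)\,b^t_{w,k}(z)}.
\]
It has three properties.

First, a sum of nonnegative numbers is at most the square of the sum of their square roots, so~\eqref{eq:rect} gives
\begin{equation}
\PP_t(W=w,K_A=K_B=k)\le2^{n_t}\rho_t(w,k)^2. \label{eq:r1}
\end{equation}

Second, for $s\le t$, the functions $a^s_{w,k}$ and $b^s_{w,k}$ are averages of $a^t_{w,k}$ and $b^t_{w,k}$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}
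\rho_t(w,k)\le\rho_s(w,k). \label{eq:r2}
\end{equation}

Third, let $\mathcal K\subseteq\{0,1\}^*$. By Cauchy--Schwarz over $k$, concavity of the square root, and~\eqref{eq:rect},
\[
\sum_{k\in\mathcal K}\rho_s(w,k)
\le2^{-n_s}\sum_z\sqrt{\sum_{k\in\mathcal K}a^s_{w,k}(z)\sum_{k'\in\mathcal K}b^s_{w,k'}(z)}
\le\sqrt{\PP_s(W=w,K_A\in\mathcal K)}.
\]
Another application of Cauchy--Schwarz, this time over $w$, yields
\begin{equation}
\sum_w\sqrt{p_W(w)}\sum_{k\in\mathcal K}\rho_s(w,k)\le\sqrt{\PP_s(K_A\in\mathcal K)}. \label{eq:r3}
\end{equation}

Now let $\nu_t(w,k)=\PP(G,\,T=t,\,W=w,\,K=k)$. It is at most $p_W(w)2^{-|k|}$ by~\eqref{eq:point}, and at most $\pi_t2^{n_t}\rho_t(w,k)^2$ by~\eqref{eq:r1}. So it is at most the geometric mean of these two bounds, which gives
\begin{equation}
\nu_t(w,k)\,\sqrt{\pi_t}\,2^{(|k|-n_t)/2}\le\pi_t\sqrt{p_W(w)}\,\rho_t(w,k). \label{eq:key}
\end{equation}
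Summing over $(t,w,k)$ and using~\eqref{eq:r3} with $\mathcal K=\{0,1\}^*$ proves~\eqref{eq:aff1}.

For~\eqref{eq:aff2}, we sum~\eqref{eq:key} only over $t=\tau(k)\ge1$. Applying~\eqref{eq:weights}, \eqref{eq:r2} and~\eqref{eq:r3} in turn,
\begin{align*}
\EE\big[\Gamma\ind_{G\cap\{\tau(K)=T\ge1\}}\big]
&\le\sum_w\sqrt{p_W(w)}\sum_k\ \sum_{s<\tau(k)}\pi_s\,\rho_{\tau(k)}(w,k)\\
&\le\sum_s\pi_s\sum_w\sqrt{p_W(w)}\sum_{k:\,\tau(k)>s}\rho_s(w,k)\\
&\le\sum_s\pi_s\sqrt{\PP_s(\tau(K_A)>s)}.
\end{align*}
By concavity, the last sum is at most $\sqrt{\PP(\tau(K_A)>T)}$.
\end{IEEEproof}
\smallskip

An overestimate of the level almost always causes an error, and an error forfeits at least $n$ bits. This leads to the converse.

\smallskip
\begin{thm}\label{thm:converse}
Consider the layered source with $d\ge8$ and $n\ge2d\Delta$. If $\epsilon\in(0,1]$ satisfies $\log(I+1/\epsilon)\le\Delta/5$, then
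\[
\ell^*_\epsilon(X;Y)\le I-\log(I+1/\epsilon)+5 .
\]
\end{thm}
\begin{IEEEproof}
Fix a scheme with $\delta:=\PP(G^c)\le\epsilon$. Let $\gamma=I+1/\epsilon$ and $\eta=2^{d/2-\Delta/4}<1$.

We first dispose of keys of the wrong level. If $\tau(K)>T$, then $|K|\ge n_T+\Delta/2$, so $\Gamma\ge1/\eta$ because $\pi_T\ge2^{-d}$. Markov's inequality and~\eqref{eq:aff1} give $\PP(G\cap\{\tau(K)>T\})\le\eta$. Consequently,
\[
\theta:=\PP(\tau(K_A)>T)\le\delta+\eta .
\]
If $\tau(K)<T$, then $|K|\le n_T-\Delta/2$, so $\Gamma\le\eta$.

Split $G$ into $G_1=G\cap\{T\ge1,\ \tau(K)\le T\}$ and $G_2=G\setminus G_1$. Let $\alpha$ and $\beta$ be their probabilities, so that $\alpha+\beta+\delta=1$. The preceding bounds and Lemma~\ref{lem:affinity} give
\begin{equation}
\EE[\Gamma\ind_{G_1}]\le\sqrt\theta+\eta\le\sqrt{\delta+4\eta},\qquad
\EE[\Gamma\ind_{G_2}]\le1,\qquad
\beta\le2^{-d}+\eta, \label{eq:split}
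\end{equation}
where we used $(\sqrt\theta+\eta)^2\le\theta+3\eta$.

We now bound the length, using $|K|=n_T+\log(1/\pi_T)+2\log\Gamma$. Since $n_T\ge n$, \eqref{eq:mi} gives $\EE[n_T\ind_G]\le I+2-n\delta$. Also, $\EE[\log(1/\pi_T)\ind_G]\le H(T)\le2$. Applying Jensen's inequality to $\log\Gamma$ on each of $G_1$ and $G_2$, with $0\log(1/0)=0$, we obtain
\begin{equation}
\EE[|K|\ind_G]\le I+4-n\delta+\alpha\log(\delta+4\eta)+2\alpha\log\frac1\alpha+2\beta\log\frac1\beta. \label{eq:len}
\end{equation}

It remains to estimate these terms. We have $2\alpha\log(1/\alpha)\le2(1-\alpha)\log e\le3(\delta+\beta)$. Next, $\delta\le\epsilon$ implies $\gamma\delta\le1+I\delta$. Maximizing over $z$ shows that $\log(1+z)\le0.6z+0.43$ for $z\ge0$. Hence
\begin{align*}
\alpha\log(\delta+4\eta)&=-\log\gamma+(\delta+\beta)\log\gamma+\alpha\log(\gamma\delta+4\gamma\eta)\\
&\le-\log\gamma+(\delta+\beta)\Delta/5+\log(1+I\delta+4\gamma\eta)\\
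&\le-\log\gamma+(\delta+\beta)\Delta/5+0.6I\delta+2.4\gamma\eta+0.43 .
\end{align*}
Substituting into~\eqref{eq:len},
\begin{align*}
\EE[|K|\ind_G]\le{}&I-\log\gamma+4.43+\delta\big(0.6I-n+\Delta/5+3\big)\\
&+2.4\gamma\eta+\beta(\Delta/5+3)+2\beta\log(1/\beta).
\end{align*}
Since $I\le n+d\Delta\le1.5n$ and $n\ge16\Delta$, the coefficient of $\delta$ is at most $-1.4\Delta+3<0$. Since $d\ge8$, we have $\gamma\eta\le2^{d/2-\Delta/20}\le2^{-8.8}$, and~\eqref{eq:split} gives $\beta\le1.01/\Delta\le0.004$. The three terms on the last line are therefore at most $0.01$, $0.22$ and $0.07$. The total constant is at most $4.73<5$.
\end{IEEEproof}
\smallskip

Choosing the parameters gives a bad source near every large value of the mutual information. The proof is in Appendix~\ref{app:worst}.

\smallskip
\begin{cor}\label{cor:worst}
For every integer $N\ge6144$, there is a finite source with $N-2\le I\le N$ such that
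\[
I-\log(I+1/\epsilon)-3\ \le\ \ell^*_\epsilon(X;Y)\ \le\ I-\log(I+1/\epsilon)+5
\]
for all $\epsilon\in(0,1]$ with $\log(1/\epsilon)\le I/(36\log I)$. The same source satisfies $\kappa(X;Y)\le I-\log(I+1)+7$.
\end{cor}
\smallskip

One might hope to read the gap of an individual source from the distribution of its information density. The next result shows that this is impossible, even if an error of $o(\log I)$ is allowed. Its proof, in Appendix~\ref{app:spectrum}, uses Beaver's multiplication triples~\cite{beaver} to evaluate an inner product, in the spirit of van Dam's protocol for nonlocal boxes~\cite{vandam}.

\smallskip
\begin{prop}\label{prop:spectrum}
There are pairs of finite sources $(X_1,Y_1)$ and $(X_2,Y_2)$ whose information densities have the same distribution, with arbitrarily large mean $I$, such that
\[
\ell_1^*(X_1;Y_1)\le I-\log(I+1)+5,\qquad \ell_0^*(X_2;Y_2)\ge I-2 .
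\]
\end{prop}

\section{Conclusion}

We showed that every source with finite mutual information $I$ yields a randomly-stopped key of average length at least $I-\log(I+1/\epsilon)-3$. For large $I$ and $\log(1/\epsilon)\le I/(36\log I)$, this is within $8$ bits of the worst-case optimum. So the logarithmic gap in~\cite{zl} can be reduced but not eliminated. We have not determined the exact additive constant, or the worst-case gap for smaller $\epsilon$. The converse concerns the worst source, and the gap for a given memoryless source, such as the doubly symmetric binary source, remains to be found.

\appendices

\section{Proof of Corollary~\ref{cor:worst}}\label{app:worst}

The lower bound is Theorem~\ref{thm:main}. For the upper bound, let $d$ be the largest integer with $3d2^d\le N$. Then $d\ge8$. Put $\Delta=2^d$ and $n=N-(d-1)\Delta-1\ge2d\Delta$. The layered source with parameters $(d,n)$ has $\bar n=N$, so $N-2\le I\le N$ by~\eqref{eq:mi}.

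The maximality of $d$ gives $N<6(d+1)\Delta$, and clearly $d+1\le\log N$. Since $z/\log z$ is increasing for $z\ge e$,
\[
\log(1/\epsilon)\le\frac{N}{36\log N}\le\frac\Delta6 .
\]
Also, $\log I\le\log(6(d+1)\Delta)\le\Delta/6$ because $d\ge8$. Thus $\log(I+1/\epsilon)\le\Delta/6+1\le\Delta/5$, and Theorem~\ref{thm:converse} applies.

Finally, Lemma~\ref{lem:extract} with $E=\{M_A=M_B\}$ shows that $\kappa(X;Y)\le\ell_1^*(X;Y)+2$. The bound on $\kappa$ follows by taking $\epsilon=1$.

\section{Proof of Proposition~\ref{prop:spectrum}}\label{app:spectrum}

Fix $d\ge8$ and $n=2d\Delta$, and let $(X,Y)$ be the layered source with parameters $(d,n)$. The first source is $(X,Y)$ together with $d$ independent common fair bits. This is the layered source with parameters $(d,n+d)$. Its mutual information $I$ satisfies $I+1\le4d\Delta\le2^{\Delta/5}$, so Theorem~\ref{thm:converse} gives the first inequality.

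The second source is $(X,Y)$ together with $d$ independent copies of the following pair. Alice holds $(\mathbf A,C)$ and Bob holds $(\mathbf B,S)$. Here $\mathbf A,\mathbf B\in\mathbb F_2^{2^{n_d}}$ and $C\in\mathbb F_2$ are independent and uniform, and $S=C+\langle\mathbf A,\mathbf B\rangle$. This pair has information density identically $1$, as does a common fair bit. So the information densities of the two sources have the same distribution, and $I\le\bar n+d$.

One pair lets the parties test whether $X^{n_t}=Y^{n_t}$ while revealing only the answer. They encode their prefixes injectively as unit vectors $\mathbf u$ and $\mathbf v$. Alice announces $\mathbf u'=\mathbf u+\mathbf A$, Bob announces $\mathbf v'=\mathbf v+\mathbf B$, and Alice announces $C'=C+\langle\mathbf A,\mathbf v'\rangle$. Bob then announces
\[
\langle\mathbf u',\mathbf v\rangle+C'+S=\langle\mathbf u,\mathbf v\rangle=\ind_{\{X^{n_t}=Y^{n_t}\}}.
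\]
The triple $(\mathbf u',\mathbf v',C')$ is uniform, and it is independent of $(X,Y)$ and of all other pairs.

The parties run this test for $t=d,d-1,\dots,1$, with a fresh pair each time, until the answer is positive. Let $T'$ be the level at which this happens, with $T'=0$ if it never does. Then $T'\ge T$ and $X^{n_{T'}}=Y^{n_{T'}}$. Moreover, $T'$ is a function of the bitwise sum $X\oplus Y$, which is independent of $X$. Hence $X$ is still uniform given the transcript.

At least $T'-1$ pairs remain unused. For each of them, Bob announces $\mathbf B$, and Alice computes $S$, which is a fair bit independent of $\mathbf B$. The key consists of $X^{n_{T'}}$ followed by these bits. The parties always agree. Given the transcript, the key has a fixed length and is uniform, so it is a randomly-stopped bit sequence. Its average length is at least
\[
\EE[n_T+T-1]\ge\bar n+d-2\ge I-2 .
\]

\end{document}
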